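\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[width=15cm,height=22cm]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\bpf}{\noindent{\sc Proof}: }
\newcommand{\epf}{\hfill$\square$\vspace{.3cm}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}

\title{A Short Proof of the Solution Formula for\\ $m$-Power Regularized Least Squares Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Audiffren and Kadri that reduces $m$-power regularized least squares regression (M-RLSR), for every $m>1$, to finding the root of a scalar function $F$. The proof rests on one identity: along the path $f_C$ of kernel ridge regression (KRR), the gradient of the M-RLSR objective equals $\lambda mF(C)f_C$. As a consequence we recover that M-RLSR and KRR are weakly equivalent, and not strongly equivalent unless $m=2$.
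\end{abstract}

\section{Introduction}

A regularized learning algorithm is specified by the shape of its penalty as well as by the weight given to it. For kernel methods the usual penalty is the squared norm of a reproducing kernel Hilbert space (RKHS). Other powers of the norm have been considered for their learning rates~\cite{MN,SHS}, but with them the closed form of kernel ridge regression (KRR) is lost.

How much of that closed form survives when the exponent $2$ is replaced by $m>1$? Audiffren and Kadri~\cite[Theorem~1]{AK} showed that the solution of the resulting problem, called M-RLSR, is still a ridge solution, whose parameter is determined by the root of an explicit function $F$. Their algorithm and their comparison of M-RLSR with KRR are built on this theorem. Their proof starts from the unknown minimizer and transforms its optimality condition, step by step, into the equation $F=0$. We start from an arbitrary ridge solution and observe that the gradient of the objective at that point has $F$ as a factor. Both directions of the theorem are then immediate.

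The note contains the following: \textbf{1)} a two-paragraph proof of the theorem, including existence and uniqueness of the root, which treats all $m>1$ at once and allows a singular Gram matrix (Section~\ref{solution}). It needs no representer theorem, no prior existence result for the minimizer, and no concavity or monotonicity of $F$. \textbf{2)} A derivation of the weak equivalence of M-RLSR and KRR that avoids Lagrangian duality (Section~\ref{equivalence}). For completeness, the appendix reproves the stability theorem from the supplementary material of~\cite{AK}; nothing else depends on it.

\section{Notations and Background}
\label{background}

Let $\h$ be a real RKHS with kernel $k$ and norm $\|\cdot\|$, and let $Z=\{(x_1,y_1),\dots,(x_n,y_n)\}$ be a training set. We write $Y=(y_1,\dots,y_n)^\top$ and $K=(k(x_i,x_j))_{i,j}=QDQ^\top$, with $Q$ orthogonal and $D$ diagonal with entries $d_i\ge0$. The entries of $Q^\top Y$ are denoted by $y_i'$. Given $m>1$ and $\lambda>0$, M-RLSR returns the minimizer $f_Z$ over $\h$ of
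\begin{equation}\label{J}
J(f)=\frac1n\sum_{i=1}^n\big(y_i-f(x_i)\big)^2+\lambda\|f\|^m .
\end{equation}
KRR is the case $m=2$.

We use two elementary facts. First, $J$ is strictly convex, because the loss is convex, balls of $\h$ are strictly convex, and $t\mapsto t^m$ is increasing and strictly convex on $[0,\infty)$. Hence $J$ has at most one minimizer. Second, since $f(x_i)=\langle f,k(\cdot,x_i)\rangle$, the gradient of $J$ at $f\ne0$ is
\begin{equation}\label{grad}
\nabla J(f)=-\frac2n\sum_{i=1}^n\big(y_i-f(x_i)\big)k(\cdot,x_i)+\lambda m\|f\|^{m-2}f ,
\end{equation}
and by convexity such an $f$ minimizes $J$ exactly when $\nabla J(f)=0$.

The proof in~\cite{AK} takes the minimizer as given and differentiates $J$ to obtain its representer form. It then restates the problem in $\R^n$, differentiates a second time, and decouples the resulting nonlinear system. This shows that the minimizer comes from a root of $F$. The converse depends on a separate count of the roots, based on concavity (see Remark~\ref{concavity}). The companion paper~\cite{AK2} sketches a variant, again through the representer theorem, and states the uniqueness of the root without proof.

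In numerical optimization, equations such as $F=0$ are known as secular equations, and their derivation from the first-order condition is classical. Cartis, Gould and Toint~\cite{CGT} derive them for least squares penalized by a power of the Euclidean norm. Hsia, Sheu and Yuan~\cite{HSY} treat general quadratics with exponents greater than $2$, using coercivity to obtain a minimizer and a monotone secular function to identify it. For the exponent $1$, Huang, Xie and Lederer~\cite{HXL} match the solutions with ridge solutions by comparing optimality conditions; their relation between the parameters is the analogue of~\eqref{inverse} below. These ideas are not ours. Our contribution is to shorten the argument by basing it on the factorization~\eqref{key}.

\section{M-RLSR Along the Ridge Path}

\subsection{Solution of M-RLSR}
\label{solution}

The following is Theorem~1 of~\cite{AK}. We make explicit the exclusion of degenerate data, without which the statement fails (Remark~\ref{degenerate}). The variable $C$ ranges over all nonnegative numbers for which the formulas make sense: every $C>0$, and also $C=0$ when $K$ is invertible.

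\begin{theorem}\label{main}
Let $m>1$, $\lambda>0$ and $KY\neq0$. Put $f_C=\sum_{i=1}^n\alpha_ik(\cdot,x_i)$, where $\alpha=Q\alpha'$ and
\begin{equation}\label{alpha}
\alpha_i'=\frac{2y_i'}{2d_i+\lambda mnC},\qquad 1\le i\le n .
\end{equation}
Then $f_C$ minimizes $J$ if and only if $C$ is a root of
\begin{equation}\label{F}
F(C)=\Big(\sum_{i=1}^n\frac{4d_i\,y_i'^2}{(2d_i+\lambda mnC)^2}\Big)^{m/2-1}-C .
\end{equation}
Moreover, $F$ has exactly one root $C_0$, and $C_0>0$.
\end{theorem}

\bpf
The sum in~\eqref{F} is $\alpha^\top K\alpha=\|f_C\|^2$. It is positive, since $KY\ne0$ means that some $d_iy_i'$ is nonzero. Thus $f_C\neq0$ and $F(C)=\|f_C\|^{m-2}-C$. Equation~\eqref{alpha} says that $Y-K\alpha=\frac12\lambda mnC\,\alpha$, that is, $y_i-f_C(x_i)=\frac12\lambda mnC\,\alpha_i$. Substituting this in~\eqref{grad} gives
\begin{equation}\label{key}
\nabla J(f_C)=-\lambda mC\,f_C+\lambda m\|f_C\|^{m-2}f_C=\lambda m\,F(C)\,f_C .
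\end{equation}
So $f_C$ minimizes $J$ if and only if $F(C)=0$.

As $C\downarrow0$, $\|f_C\|^2$ tends to $\sum_{d_i>0}y_i'^2/d_i\in(0,\infty)$, so $F(C)>0$ for small $C$. As $C\to\infty$, $C\|f_C\|$ has a finite positive limit, so $\|f_C\|^{m-2}=O(C^{2-m})=o(C)$ because $m>1$, and $F(C)<0$ for large $C$. By continuity $F$ has a positive root. Hence $J$ has a minimizer $f_Z$, and as this minimizer is unique, every root satisfies $C=\|f_C\|^{m-2}=\|f_Z\|^{m-2}$.
\epf

\begin{remark}\label{degenerate}
If $KY=0$, then $\sum_iy_ik(\cdot,x_i)=0$, since its squared norm is $Y^\top KY$. It follows that $J(f)=J(0)+\frac1n\sum_if(x_i)^2+\lambda\|f\|^m$, so $f_Z=0$. The sum in~\eqref{F} also vanishes, so every $C>0$ gives the solution $f_C=0$, while $F$ is undefined for $m<2$ and has at most one root for $m\ge2$. The hypothesis $KY\ne0$ is therefore necessary. In~\cite{AK} the degenerate case is set aside during the proof as $Y=0$, which is the same condition when $K$ is invertible.
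\end{remark}

\begin{remark}\label{concavity}
The count of the roots in~\cite{AK} relies on the assertion that $F$ is strictly concave for all $m>1$. This does not hold in general: for $n=1$, $K=Y=1$, $m=3$ and $\lambda=2/3$, the function $F(C)=(1+C)^{-1}-C$ is strictly convex. The proof above makes that step unnecessary.
\end{remark}

\subsection{Weak Equivalence With KRR}
\label{equivalence}

We now recall the two notions of equivalence introduced in~\cite{AK} and read off from Theorem~\ref{main} which of them holds.

\begin{definition}(Weak and Strong Equivalence).
Two regularized algorithms $\mathbf A$ and $\mathbf B$ are weakly equivalent if for each training set $Z$ there is a bijection $\Phi(\cdot,Z)$ of $(0,\infty)$ such that $\mathbf A(\lambda,Z)=\mathbf B(\Phi(\lambda,Z),Z)$ for all $\lambda>0$. They are strongly equivalent if one bijection serves for all $Z$.
\end{definition}

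\begin{proposition}
For every $m>1$, M-RLSR and KRR are weakly equivalent, with $\Phi(\lambda,Z)=\frac12m\lambda C_0$ whenever $KY\ne0$. If $m\ne2$ and $k$ is not identically zero, they are not strongly equivalent.
\end{proposition}

\bpf
If $KY=0$, both algorithms return $0$ and we take $\Phi(\lambda,Z)=\lambda$. Otherwise, let $g_\mu$ be the KRR solution with parameter $\mu>0$. By the case $m=2$ of Theorem~\ref{main}, its coefficient vector is $(K+n\mu I)^{-1}Y$, so $g_\mu=f_C$ for $C=2\mu/(m\lambda)$. By the same theorem, $g_\mu$ is the M-RLSR solution with parameter $\lambda$ if and only if $C=\|g_\mu\|^{m-2}$, that is,
\begin{equation}\label{inverse}
\lambda=\frac{2\mu}{m}\,\|g_\mu\|^{2-m}.
\end{equation}
Each $\mu$ thus corresponds to exactly one $\lambda$, and each $\lambda$ corresponds to exactly one $\mu$, namely $\frac12m\lambda C_0$. This is the required bijection.

For the last claim, choose $x$ with $k(x,x)>0$. Passing from $Z=\{(x,1)\}$ to $Z=\{(x,2)\}$ doubles $g_\mu$. When $m\neq2$, no pair $(\lambda,\mu)$ can then satisfy~\eqref{inverse} for both sets.
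\epf

\section{Conclusion}

We have proved the solution formula of Audiffren and Kadri by evaluating the gradient of the M-RLSR objective along the ridge path. Identity~\eqref{key} gives necessity and sufficiency together. A change of sign then provides a root, strict convexity of the objective makes it unique, and solving $F=0$ for $\lambda$ gives the weak equivalence with KRR.

\begin{thebibliography}{10}

\bibitem{MN} S.~Mendelson and J.~Neeman. Regularization in kernel learning. \emph{Annals of Statistics}, 38(1):526--565, 2010.

\bibitem{SHS} I.~Steinwart, D.~Hush and C.~Scovel. Optimal rates for regularized least squares regression. In \emph{COLT}, 2009.

\bibitem{AK} J.~Audiffren and H.~Kadri. Equivalence of learning algorithms. arXiv:1406.2622, 2014.

\bibitem{AK2} J.~Audiffren and H.~Kadri. $m$-Power regularized least squares regression. arXiv:1310.2451.

\bibitem{CGT} C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint. Trust-region and other regularisations of linear least-squares problems. \emph{BIT}, 49(1):21--53, 2009.

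\bibitem{HSY} Y.~Hsia, R.-L. Sheu and Y.~Yuan. On the $p$-regularized trust region subproblem. arXiv:1409.4665, 2014.

\bibitem{HXL} S.-T. Huang, F.~Xie and J.~Lederer. Tuning-free ridge estimators for high-dimensional generalized linear models. arXiv:2002.11916, 2020.

\bibitem{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem{Bys} J.~Bystr\"om. Sharp constants for some inequalities connected to the $p$-Laplace operator. \emph{Journal of Inequalities in Pure and Applied Mathematics}, 6(2), Article~56, 2005.

\bibitem{Lin} P.~Lindqvist. \emph{Notes on the $p$-Laplace Equation}. University of Jyv\"askyl\"a, 2006.

\end{thebibliography}

\appendix

\section{Stability of M-RLSR}

The gradient~\eqref{grad} also yields the stability theorem of~\cite{AK}. As in Bousquet and Elisseeff~\cite{BE}, we compare the solutions on $Z$ and on $Z^i$, the set $Z$ without its $i$-th example. The identity and the lower bound for the quantity $P$ below are classical in the theory of the $p$-Laplacian~\cite{Bys,Lin}. For $m\ge2$, formula~\eqref{grad} remains valid at $f=0$, with $0^0=1$.

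\begin{theorem}
Let $m\ge2$ and $n\ge2$. Suppose that $k(x,x)\le\kappa^2$ and $|y|\le C_y$ for all training and test examples $(x,y)$. Put $R=(C_y^2/\lambda)^{1/m}$ and $\sigma=2(C_y+\kappa R)$. Then
\[
\big|(y-f_Z(x))^2-(y-f_{Z^i}(x))^2\big|\le\sigma\kappa\Big(\frac2m\cdot\frac{2^{m-2}\sigma\kappa}{\lambda n}\Big)^{\frac1{m-1}} .
\]
\end{theorem}

\bpf
Write $f=f_Z$, $g=f_{Z^i}$, $a=\|f\|$, $b=\|g\|$ and $\delta=\|f-g\|$; we may assume $\delta>0$. Comparing each objective with its value at $0$ gives $a,b\le R$. On the ball of radius $R$, each loss $h\mapsto(y-h(x))^2$ has a gradient of norm at most $\sigma\kappa$. The quantity to be bounded is therefore at most $\sigma\kappa\delta$.

Let $L$ be the mean loss on $Z^i$ and $c$ the loss at the removed example, so that the mean loss on $Z$ is $L+(c-L)/n$. Subtract the optimality conditions of $f$ and $g$ and take the inner product with $f-g$. Since $\langle\nabla L(f)-\nabla L(g),f-g\rangle\ge0$ by convexity, we get
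\[
\lambda mP\le\frac{2\sigma\kappa\delta}{n},\qquad\text{where } P=\langle a^{m-2}f-b^{m-2}g,\,f-g\rangle .
\]
Expanding $P$ gives
\[
P=\tfrac12(a^{m-2}+b^{m-2})\,\delta^2+\tfrac12(a^{m-2}-b^{m-2})(a^2-b^2).
\]
The last term is nonnegative. Multiplying it by $\delta^2/(a+b)^2\le1$, and then using the convexity of $t^{m-1}$, we obtain
\[
P\ge\delta^2\,\frac{a^{m-1}+b^{m-1}}{a+b}\ge\delta^2\Big(\frac{a+b}2\Big)^{m-2}\ge2^{2-m}\delta^m .
\]
Hence $\delta^{m-1}\le2^{m-1}\sigma\kappa/(\lambda mn)$, as required.
\epf

Dropping the factor $2/m\le1$ gives the bound of~\cite{AK}. If the losses on $Z^i$ keep the weight $1/n$, as in~\cite{BE}, the two objectives differ by $c/n$ in place of $(c-L)/n$, and the same proof applies for every $n\ge1$.

\end{document}
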